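# Differentiability of Choquet Integrals beyond Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Choquet integral of every absolutely continuous game, convex or not, is Fréchet differentiable on a dense $G_\delta$ set. If the space of players is standard Borel and the dominating charge is countably additive, it is also Gateaux differentiable at every injective function. For an arbitrary game of bounded variation on a σ-algebra, Gateaux and Fréchet differentiability coincide outside a meager set. We also show that the core of a bounded convex game is the weak\* closed convex hull of its Gateaux derivatives exactly when its Choquet integral is generically Fréchet differentiable. Finally, for Lipschitz functions of a non-atomic vector measure on a standard Borel space, Fréchet differentiability holds at every injective function.

MSC: Primary 91A12, 28E10; Secondary 49J50, 46G05

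## 1 Introduction

Every ordering of the players of a finite game has a vector of marginal contributions. These vectors are the vertices of the core when the game is convex (Shapley, 1971), and their convex hull always contains the core (Weber, 1988). Marinacci and Montrucchio (2002) found their counterpart in infinite convex games. Let $\nu$ be a bounded, continuous and supermodular game on a standard Borel space. They showed that its Choquet integral $\hat\nu$ has a Gateaux derivative $D\nu(X)$ at each injective $X\in B(\Sigma)$, and that

$$core(\nu)=\overline{co}^{w^*}\{D\nu(X): X \text{ injective}\}.\tag{1}$$

They obtained Fréchet derivatives for continuously differentiable supermodular measure games, and they proposed extending the analysis to games that are not supermodular.

The general theory of differentiation offers little support for such an extension. Without supermodularity $\hat\nu$ is Lipschitz but not concave, and $B(\Sigma)$ is in general not even a weak Asplund space. Already on the real line, a Lipschitz function may be differentiable only on a meager set.

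We show that Choquet integrals behave much better than this, for reasons unrelated to concavity. Our first main result, Theorem 4, concerns absolutely continuous games, a class containing the whole space $AC$ of Aumann and Shapley (1974). For each such game,

$$\{X:\hat\nu\text{ is strictly differentiable at }X\}\ \text{ is a dense }G_\delta\text{ subset of }B(\Sigma).\tag{2}$$

Strict differentiability implies Fréchet differentiability. If the space is standard Borel and the dominating charge is a measure, there is also a Gateaux derivative at every injective function.

Our second main result, Theorem 5, assumes only that the game has bounded variation and is defined on a σ-algebra. It says that

$$\{X:\hat\nu\text{ is Gateaux but not strictly differentiable at }X\}\ \text{ is meager.}\tag{3}$$

Theorem 6 then gives criteria for generic differentiability in terms of marginal contributions.

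The same methods determine the scope of Eq. (1). By Theorem 7, whenever Gateaux derivatives exist on a dense set, their closed convex hull contains the core, with equality precisely for supermodular games. By Theorem 8, the Gateaux derivatives of a bounded supermodular game, continuous or not, generate its core if and only if (2) holds.

For non-atomic measure games $f\circ P$ on a standard Borel space more can be said. Theorem 9 gives a Fréchet derivative, in closed form, at every injective function as soon as $f$ is Lipschitz. The closest earlier results, those of Carlier and Dana (2003) and Marinacci and Montrucchio (2002), concern supermodular games. We compare them with ours in the Concluding Remarks.

Section 2 fixes notation, Section 3 states the general results, and Section 4 treats measure games. Proofs are in Section 6. Two lemmas carry most of the weight. Lemma 3 uses the length of a planar polygon to make any game of bounded variation nearly additive outside a small set of players. Lemma 11 shows that the remaining non-additivity can be confined to either one of two disjoint coalitions.

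## 2 Preliminaries

We fix a σ-algebra $\Sigma$ on a non-empty set $\Omega$. We write $B(\Sigma)$ for the bounded measurable functions with the supremum norm, and $ba(\Sigma)$ for its dual, the bounded charges. A measure is a countably additive element of $ba(\Sigma)$.

### 2.1 Games and Chains

A *game* is a function $\nu:\Sigma\to\mathbb R$ with $\nu(\varnothing)=0$. A *chain* is a finite family $\mathcal C=\{\varnothing=A_0\subsetneq\dots\subsetneq A_k=\Omega\}\subseteq\Sigma$. Its *cells* are the sets $Q_i=A_i\setminus A_{i-1}$, and $\Sigma_{\mathcal C}$ is the algebra they generate. A chain $\mathcal D$ *refines* $\mathcal C$ if $\mathcal D\supseteq\mathcal C$. For $T\in\Sigma_{\mathcal C}$, put

$$\Delta_{\mathcal C}(Q_i)=\nu(A_i)-\nu(A_{i-1}),\qquad V_{\mathcal C}(T)=\sum_{Q_i\subseteq T}|\Delta_{\mathcal C}(Q_i)|.$$

The space $bv(\Sigma)$ consists of the games for which $\|\nu\|=\sup_{\mathcal C}V_{\mathcal C}(\Omega)$ is finite.

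**Definition 1** *A game $\nu\in bv(\Sigma)$ is absolutely continuous with respect to a positive $\mu\in ba(\Sigma)$ if for each $\varepsilon>0$ there is $\delta>0$ such that $V_{\mathcal C}(T)\le\varepsilon$ for all chains $\mathcal C$ and all $T\in\Sigma_{\mathcal C}$ with $\mu(T)\le\delta$. It is absolutely continuous if some such $\mu$ exists.*

Requiring $\mu$ to be a non-atomic measure gives the space $AC$ of Aumann and Shapley (1974).

For $\nu\in bv(\Sigma)$ and $T\in\Sigma_{\mathcal C}$ we need two more quantities:

$$N_{\mathcal C}(T)=\sup_{\mathcal D\supseteq\mathcal C}V_{\mathcal D}(T),\qquad a_{\mathcal C}(T)=\inf_{m\in ba(\Sigma)}N^{\nu-m}_{\mathcal C}(T).$$

The superscript indicates that $\nu-m$ replaces $\nu$. Thus $a_{\mathcal C}(T)$ measures how far the game is from being additive inside the cells that make up $T$.

Different cells can be refined independently, and $m$ can be chosen cell by cell. Hence $V_{\mathcal C}$, $N_{\mathcal C}$ and $a_{\mathcal C}$ are all additive on $\Sigma_{\mathcal C}$. We have $V_{\mathcal C}\le N_{\mathcal C}$ and $a_{\mathcal C}\le N_{\mathcal C}$. Under refinement $V$ increases, while $N$ and $a$ decrease. The *slack* $N_{\mathcal C}(\Omega)-V_{\mathcal C}(\Omega)$ bounds every difference $N_{\mathcal C}(T)-V_{\mathcal C}(T)$. It decreases under refinement and can be made arbitrarily small.

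For $\delta>0$, we call $\mathcal C$ *$\delta$-rough* if $a_{\mathcal D}(\Omega)\ge\delta$ for all $\mathcal D\supseteq\mathcal C$.

Finally, define the games

$$\nu_{\mathcal C,Q_i}(S)=\nu(A_{i-1}\cup(S\cap Q_i))-\nu(A_{i-1}),\qquad \nu_{\mathcal C}=\sum_i\nu_{\mathcal C,Q_i}.$$

By definition $\|\nu_{\mathcal C,Q}\|=N_{\mathcal C}(Q)$. Since $\nu_{\mathcal C}$ and $\nu$ have the same increments along every refinement of $\mathcal C$, it follows that $\|\nu_{\mathcal C}\|=N_{\mathcal C}(\Omega)$.

### 2.2 Choquet Integrals and Derivatives

The Choquet integral of $\nu\in bv(\Sigma)$ is

$$\hat\nu(X)=c\,\nu(\Omega)+\int_c^\infty\nu(X\ge t)\,dt,\qquad c\le\inf X.$$

It is linear in $\nu$. In $X$ it is positively homogeneous, additive on comonotonic pairs, and Lipschitz with constant $\|\nu\|$ (Marinacci and Montrucchio, 2002, Section 2.3 and Lemma 22).

A charge $m=D\nu(X)$ is the *Gateaux derivative* at $X$ if $[\hat\nu(X+sY)-\hat\nu(X)]/s\to\langle m,Y\rangle$ as $s\to0$, for every $Y$. It is a *Fréchet derivative* if the convergence is uniform for $\|Y\|\le1$. It is a *strict derivative* if, for each $\varepsilon>0$, the function $\hat\nu-\langle m,\cdot\rangle$ is $\varepsilon$-Lipschitz on some neighborhood of $X$. We call $\nu$ *generically smooth* if (2) holds.

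Let $\kappa(X)$ be the infimum of the Lipschitz constants of $\hat\nu-\langle m,\cdot\rangle$ on $U$, over all $m\in ba(\Sigma)$ and all neighborhoods $U$ of $X$. A charge $m$ is a *marginal at $X$* if $m(X\ge t)=\nu(X\ge t)$ for almost every $t$.

The *chain of a simple function* $X$ is the family $\mathcal C$ of its upper level sets. Its *gap* $\gamma$ is the least distance between two of its values ($\infty$ for a constant). We use two observations repeatedly.

(a) If $\mathcal D\supseteq\mathcal C$, there are simple functions with chain $\mathcal D$ arbitrarily close to $X$, namely $X+s\sum_{A\in\mathcal D}1_A$ for small $s>0$.

(b) If $\|Z-X\|<\gamma/2$, each member of $\mathcal C$ equals $\{Z\ge t\}$ for a non-degenerate interval of values $t$. Hence every marginal at $Z$ agrees with $\nu$ on $\mathcal C$. If $Z$ is simple, its chain refines $\mathcal C$.

### 2.3 Cores

The *core* of $\nu$ is the set of $m\in ba(\Sigma)$ with $m\ge\nu$ and $m(\Omega)=\nu(\Omega)$. The game is *supermodular*, or convex, if $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$ for all $A,B$.

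We recall the following facts about a bounded supermodular game from Lemmas 1 and 3 of Marinacci and Montrucchio (2002). It belongs to $bv(\Sigma)$, and on any chain it agrees with some element of its weak\* compact core. Its Choquet integral is concave, with superdifferential $\{m\in core(\nu):\langle m,X\rangle=\hat\nu(X)\}$ at $X$.

Suppose that such a game is also continuous, that is, continuous along monotone sequences at $\varnothing$ and $\Omega$. The bounds $\nu(A)\le m(A)\le\nu(\Omega)-\nu(A^c)$ make the core uniformly countably additive. It is therefore uniformly absolutely continuous with respect to a measure $\mu$ (Dunford and Schwartz, 1958, IV.9.1–2). Since $V_{\mathcal C}(T)\le|m|(T)$ for a suitable core element $m$, the game is absolutely continuous with respect to $\mu$. So Definition 1 covers the games in Eq. (1) and all their differences.

## 3 General Results

### 3.1 Absolutely Continuous Games

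The first lemma translates differentiability into a property of chains.

**Lemma 2** *Let $\nu\in bv(\Sigma)$.*

*(i) If $X$ is simple with chain $\mathcal C$ and gap $\gamma$, then $\kappa(X)=a_{\mathcal C}(\Omega)$ and*

$$\hat\nu(X+Y)=\hat\nu(X)+\hat\nu_{\mathcal C}(Y)\quad\text{for }\|Y\|<\gamma/2.\tag{4}$$

*(ii) The points of strict differentiability form the $G_\delta$ set $\{\kappa=0\}$. The game is generically smooth if and only if no chain is $\delta$-rough for any $\delta>0$.*

*(iii) A Gateaux derivative at $X$ is a marginal at $X$.*

*(iv) On a standard Borel space, the injective functions are residual in $B(\Sigma)$.*

The next lemma takes the place of concavity.

**Lemma 3** *Let $\nu\in bv(\Sigma)$ and let $\mu\in ba(\Sigma)$ be positive. For every chain $\mathcal C$ and every $\varepsilon>0$ there are $\mathcal D\supseteq\mathcal C$ and $T\in\Sigma_{\mathcal D}$ with $\mu(T)\le\varepsilon$ and $a_{\mathcal D}(T^c)\le\varepsilon$.*

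Under absolute continuity the exceptional set $T$ does no harm. This leads to our first main result.

**Theorem 4** *Let $\nu$ be absolutely continuous with respect to $\mu$.*

*(i) The Choquet integral $\hat\nu$ is strictly, hence Fréchet, differentiable on a dense $G_\delta$ subset of $B(\Sigma)$.*

*(ii) If $(\Omega,\Sigma)$ is standard Borel and $\mu$ is a measure, then $\hat\nu$ is Gateaux differentiable at every injective $X$. The derivative is the unique measure that agrees with $\nu$ on all the sets $\{X\ge t\}$.*

In particular, any countable family of absolutely continuous games has a dense set of common points of Fréchet differentiability. The derivative in (ii) need not be a Fréchet derivative, even for convex games.

**Example.** Let $\lambda$ be Lebesgue measure on $[0,1]$ and set

$$\nu(A)=\lambda(A)-\min_{0\le t\le 1}\lambda(A\,\triangle\,[0,t]).$$

This game is absolutely continuous with respect to $\lambda$. It is supermodular because $|x-y|$ is submodular on $\{0,1\}^2$ and the intervals $[0,t]$ form a lattice. At $X(\omega)=-\omega$ the Gateaux derivative is $\lambda$.

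Let $k_n$ equal $1$ on the left half and $-1$ on the right half of each interval $[j/n,(j+1)/n]$. Since $\int_0^tk_n\,d\lambda\ge0$ for all $t$, the measure with density $1+k_n$ is in the core. For $Y_n=-k_n/n$ we get

$$\hat\nu(X+Y_n)-\hat\nu(X)-\langle\lambda,Y_n\rangle\le\int k_n(X+Y_n)\,d\lambda=\frac1{4n}-\frac1n=-\frac34\|Y_n\|.$$

So $\hat\nu$ is not Fréchet differentiable at $X$.

### 3.2 Games of Bounded Variation

Without absolute continuity, derivatives may fail to exist. Our second main result says that, generically, they exist in the strongest sense or not at all.

**Theorem 5** *For every $\nu\in bv(\Sigma)$, the set of points at which $\hat\nu$ is Gateaux differentiable but not strictly differentiable is meager in $B(\Sigma)$.*

It matters here that $\Sigma$ is a σ-algebra. On the algebra of clopen subsets of the Cantor set, let $\nu(A)=1$ for all $A\neq\varnothing$. Its Choquet integral is the maximum functional on the continuous functions, which is generically Gateaux differentiable and nowhere Fréchet differentiable.

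For games with some continuity, marginals tell us which alternative holds. Call $\nu$ *$\mu$-continuous* if $\mu(A_n\triangle A)\to0$ implies $\nu(A_n)\to\nu(A)$. Call it *sequentially continuous* if $\nu(A_n)\to\nu(A)$ whenever $1_{A_n}\to1_A$ pointwise. For monotone games, the latter is ordinary continuity from above and below.

**Theorem 6** *Let $\nu\in bv(\Sigma)$.*

*(i) Suppose $\nu$ is $\mu$-continuous for a positive measure $\mu$. For all $X$ outside a meager set, $\hat\nu$ is strictly differentiable at $X$ if and only if some marginal at $X$ is a measure absolutely continuous with respect to $\mu$.*

*(ii) Suppose $(\Omega,\Sigma)$ is standard Borel, $\nu$ is sequentially continuous, and there is a countably additive marginal at every injective function. Then $\nu$ is generically smooth.*

The hypothesis on marginals in (ii) is a version of the orderability of Aumann and Shapley (1974). No dominating measure is assumed there.

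**Example.** Let $\nu=f\circ\lambda$, where $f:[0,1]\to\mathbb R$ is continuous, has bounded variation and vanishes at $0$. If $f$ is absolutely continuous, Theorem 4 applies. Otherwise no injective function has a marginal that is absolutely continuous with respect to $\lambda$. By Lemma 2(iv) and Theorems 5 and 6(i), the points of Gateaux differentiability then form a meager set. Thus continuity cannot replace absolute continuity in Theorem 4.

### 3.3 Core Representation

The existence of derivatives carries the theorems of Weber (1988) and Ichiishi (1981) over to infinite games.

**Theorem 7** *Let $\nu\in bv(\Sigma)$, and let $G\subseteq B(\Sigma)$ be a dense set of points of Gateaux differentiability, such as those provided by Theorem 4. Then $W(\nu)=\overline{co}^{w^*}\{D\nu(X):X\in G\}$ does not depend on $G$, and*

$$core(\nu)=\{m\in ba(\Sigma):\langle m-D\nu(X),X\rangle\ge0\text{ for all }X\in G\}\subseteq W(\nu).$$

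*The inclusion is an equality if and only if $\nu$ is supermodular.*

For discontinuous supermodular games the representation by derivatives may hold or fail. On $2^{\mathbb N}$, it holds for $\hat\nu(X)=\inf_nX(n)$. It fails for $\hat\nu(X)=\liminf_nX(n)$, which has no Gateaux derivatives. The next result identifies the dividing line.

**Theorem 8** *For a bounded supermodular game, the following are equivalent:*

*(i) the core is the weak\* closed convex hull of the Gateaux derivatives of $\hat\nu$;*

*(ii) the core is the weak\* closed convex hull of the Fréchet derivatives of $\hat\nu$;*

*(iii) the game is generically smooth;*

*(iv) for every $\varepsilon>0$, every chain has a refinement $\mathcal D$ with $a_{\mathcal D}(\Omega)<\varepsilon$.*

## 4 Application: Measure Games

Let $P=(P_1,\dots,P_n)$ be a vector of non-atomic probability measures on a standard Borel space, and put $\bar P=\sum_iP_i$. Let $f$ be a real function on the range of $P$ with $f(0)=0$. For injective $X\in B(\Sigma)$ define

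$$s_X(\omega)=\bar P(X\ge X(\omega)),\qquad \gamma_X(u)=P(s_X\le u),\quad 0\le u\le n.$$

Thus $s_X$ ranks the players, and $\gamma_X$ is the Lipschitz curve traced by $P$ as they enter. For the games $f\circ P$, the gap between the two parts of Theorem 4 closes as far as Fréchet derivatives are concerned.

**Theorem 9** *If $f$ is Lipschitz, the Choquet integral of $\nu=f\circ P$ is Fréchet differentiable at every injective $X$, and*

$$\langle D\nu(X),Y\rangle=\int (f\circ\gamma_X)'(s_X)\,Y\,d\bar P.\tag{5}$$

No differentiability is required of $f$. The theorem covers, for instance, the glove game $\min_iP_i$. Combining it with Theorem 7 and Lemma 2(iv) gives the following.

**Corollary 10** *If $f$ is Lipschitz, $core(f\circ P)$ lies in the weak\* closed convex hull of the measures with $\bar P$-densities $(f\circ\gamma_X)'(s_X)$, for $X$ injective. The two sets coincide if and only if $f\circ P$ is supermodular.*

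## 5 Concluding Remarks

1. Theorem 4(ii) contains Theorem 5 of Marinacci and Montrucchio (2002), and it uses their idea that an injective function generates the Borel σ-algebra. Aumann and Shapley (1974) had constructed marginal measures along measurable orders for games in $AC$. What Theorem 4(ii) adds is that these measures are derivatives.

   For supermodular measure games, formula (5) appears as a Gateaux derivative in Lemma 24 of Marinacci and Montrucchio (2002). Their Theorem 11 obtains a Fréchet derivative when $f$ is also continuously differentiable. Carlier and Dana (2003) treat convex distortions of a single probability. More recent work on chains in σ-algebras by Lovász (2023) and Hattori (2025) centers on submodular and supermodular functions. For finite games, Adam and Kroupa (2015) discuss the core and the Weber set as generalized differentials.

2. For continuous supermodular games, Theorem 4(i) also follows from the theory of strongly exposed points of weakly compact sets (see Bourgain, 1976). Likewise, passing from weak to norm continuity of a subdifferential on a residual set is a familiar theme for convex functions (Giles and Moors, 1996). These arguments rely on convexity.

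   Without convexity, Preiss (1990) gives a dense set of Fréchet points for Lipschitz functions on Asplund spaces. That set need not be residual, even for an everywhere Gateaux differentiable function (Preiss, 1982). Theorems 4 and 5 therefore rest on the particular structure of Choquet integrals. The proof of Lemma 3 borrows from Austin's (1965) polygonal proof of Lebesgue's differentiation theorem, and from the increment arguments behind regularity lemmas such as that of Frieze and Kannan (1999). The last step in the proof of Theorem 5 is a non-additive version of the classical gliding hump argument.

3. Ghirardato and Siniscalchi (2012) use Clarke differentials to describe the priors that matter near a given act. At a point of strict differentiability the Clarke differential is a singleton. So, by Theorem 4, a Choquet expected utility maximizer with an absolutely continuous capacity has a single local prior at a generic utility profile, whatever her attitude toward ambiguity.

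4. We leave two questions open. Is the exceptional set in Theorem 4(i) σ-porous? And exactly which games have a Gateaux derivative at every injective function? On a standard Borel space, Theorem 5 shows that any such game in $bv(\Sigma)$ is generically smooth.

## 6 Proofs

### 6.1 Proof of Lemma 2

(i) Let $X$ take the value $x_i$ on $Q_i$, and choose $r$ with $\|Y\|<r<\gamma/2$. If $|t-x_i|\le r$, then

$$\{X+Y\ge t\}=A_{i-1}\cup(Q_i\cap\{Y\ge t-x_i\}).$$

For all other $t$, the upper sets of $X+Y$ and $X$ coincide. Hence

$$\hat\nu(X+Y)-\hat\nu(X)=\sum_i\Big[\int_{-r}^r\nu_{\mathcal C,Q_i}(Y\ge u)\,du-r\,\nu_{\mathcal C,Q_i}(\Omega)\Big]=\hat\nu_{\mathcal C}(Y),$$

which is (4). If $Y$ is constant on the cells of $\mathcal C$, then

$$\hat\nu_{\mathcal C}(Y)=\sum_QY(Q)\Delta_{\mathcal C}(Q).\tag{6}$$

Taking $Y$ proportional to the signs of the increments shows that the Lipschitz constant of $\hat\nu$ is at least $V_{\mathcal C}(\Omega)$, for every $\mathcal C$. It therefore equals $\|\nu\|$, and by homogeneity this is so on every ball about $0$.

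Apply this fact to $(\nu-m)_{\mathcal C}$. By (4), the Lipschitz constant of $\hat\nu-\langle m,\cdot\rangle$ on every small ball about $X$ is $N^{\nu-m}_{\mathcal C}(\Omega)$. Thus $\kappa(X)=a_{\mathcal C}(\Omega)$.

(ii) Suppose $\kappa(X)=0$, and choose $m_k$ such that $\hat\nu-\langle m_k,\cdot\rangle$ is $1/k$-Lipschitz near $X$. Then $\|m_k-m_l\|\le1/k+1/l$, and the limit of the $m_k$ is a strict derivative. The converse is immediate. Each set $\{\kappa<\varepsilon\}$ is open, so $\{\kappa=0\}$ is a $G_\delta$.

If no chain is rough, then (i), observation (a) and the density of simple functions show that each set $\{\kappa<\varepsilon\}$ is dense. Baire's theorem gives (2). If $\mathcal C$ is $\delta$-rough, take a simple $X$ with chain $\mathcal C$. By (i) and (b), the closed set $\{\kappa\ge\delta\}$ contains all simple functions near $X$, and so contains a neighborhood of $X$.

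(iii) Let $m=D\nu(X)$. Comonotonic additivity gives $\langle m,Y\rangle=\hat\nu(Y)$ whenever $Y$ is a non-decreasing function of $X$. Taking $Y=1$ and then $Y=(X\wedge d)\vee c$, we obtain $\int_c^d(m-\nu)(X\ge t)\,dt=0$ for all $c<d$.

(iv) Let $(S_n)$ be a sequence in $\Sigma$ that separates points. The functions $X$ for which $X(S_n)$ and $X(S_n^c)$ are at positive distance form an open set, which is dense by (a). A function that lies in all these sets is injective. ■

### 6.2 Proof of Lemma 3

Put $K=(\|\nu\|+1)/\varepsilon$ and $M=\mu(\Omega)+\|\nu\|$. Choose $\eta>0$ with $(1+K^2)\eta(2M+\eta)\le\varepsilon^2$.

To each cell $Q$ of a chain $\mathcal D$ attach the vector $z_{\mathcal D}(Q)=(\mu(Q),\Delta_{\mathcal D}(Q))\in\mathbb R^2$. Let $\ell(\mathcal D)=\sum_Q|z_{\mathcal D}(Q)|$, with the Euclidean norm. Then $\ell\le M$, and refining a cell cannot decrease its contribution to $\ell$. Fix $\mathcal D\supseteq\mathcal C$ such that

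$$\ell(\mathcal D')\le\ell(\mathcal D)+\eta\quad\text{for all }\mathcal D'\supseteq\mathcal D.\tag{7}$$

Let $T$ be the union of the cells with $|\Delta_{\mathcal D}(Q)|>K\mu(Q)$. Then $\mu(T)\le\|\nu\|/K\le\varepsilon$. On every other cell we can write $\Delta_{\mathcal D}(Q)=c_Q\mu(Q)$ with $|c_Q|\le K$. Set $m=\sum_{Q\subseteq T^c}c_Q\,\mu(\cdot\cap Q)$.

Let $\mathcal D'\supseteq\mathcal D$, and let $Q'\subseteq Q\subseteq T^c$ be cells of $\mathcal D'$ and $\mathcal D$ respectively. Denote by $\alpha_{Q'},\beta_{Q'}$ the coordinates of $z_{\mathcal D'}(Q')$ in the orthonormal basis obtained by normalizing $(1,c_Q)$ and $(-c_Q,1)$. Then

$$\sum_{Q'\subseteq Q}\alpha_{Q'}=|z_{\mathcal D}(Q)|,\qquad |\Delta_{\mathcal D'}(Q')-m(Q')|\le\sqrt{1+K^2}\,|\beta_{Q'}|.$$

Put $\alpha=\sum\alpha_{Q'}$ and $\beta=\sum|\beta_{Q'}|$, with sums over all $Q'\subseteq T^c$. Then $0\le\alpha\le M$. The triangle inequality and (7) give

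$$\sqrt{\alpha^2+\beta^2}\le\sum_{Q'\subseteq T^c}|z_{\mathcal D'}(Q')|\le\alpha+\eta.$$

So $\beta^2\le\eta(2M+\eta)$, and $\sum_{Q'\subseteq T^c}|\Delta_{\mathcal D'}(Q')-m(Q')|\le\varepsilon$. Since $\mathcal D'$ was arbitrary, $a_{\mathcal D}(T^c)\le\varepsilon$. ■

We record a consequence. If $\mathcal C$ is $\delta$-rough, then $N_{\mathcal D}(T)\ge a_{\mathcal D}(T)\ge\delta-\varepsilon$. Take $\varepsilon<\delta/4$ and refine once more. For every positive charge $\mu$ and every $\varepsilon>0$, we obtain $\mathcal D\supseteq\mathcal C$ and $T\in\Sigma_{\mathcal D}$ with

$$\mu(T)\le\varepsilon,\qquad V_{\mathcal D}(T)\ge3\delta/4.\tag{8}$$

### 6.3 Proof of Theorem 4

(i) Given $\mathcal C$ and $\varepsilon$, take $\delta$ from Definition 1 and apply Lemma 3 with $\min\{\varepsilon,\delta\}$. Absolute continuity gives $N_{\mathcal D}(T)\le\varepsilon$, so $a_{\mathcal D}(\Omega)\le2\varepsilon$. Hence no chain is rough, and Lemma 2(ii) applies.

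(ii) Let $Z$ and $Y$ be simple. For all but finitely many $s$, the function $Y$ is constant on the cells of the chain $\mathcal C_s$ of $Z+sY$. For those $s$, (4) and (6) give

$$\frac{d}{ds}\hat\nu(Z+sY)=\sum_QY(Q)\Delta_{\mathcal C_s}(Q).\tag{9}$$

This identity holds for every game in $bv(\Sigma)$.

Given $\varepsilon$, take $\delta$ from Definition 1 and put $K=(\|\nu\|+1)/\delta$. The cells with $|\Delta_{\mathcal C_s}(Q)|>K\mu(Q)$ have total $\mu$-measure at most $\delta$. Their increments therefore have total absolute value at most $\varepsilon$. Integrating (9) and approximating uniformly, we obtain

$$|\hat\nu(Z+Y)-\hat\nu(Z)|\le K\int|Y|\,d\mu+\varepsilon\|Y\|\qquad(Z,Y\in B(\Sigma)).\tag{10}$$

Now let $X$ be injective, and write $q_s(Y)=[\hat\nu(X+sY)-\hat\nu(X)]/s$. Let $L$ be the space of functions $\varphi\circ X$ with $\varphi$ Lipschitz. On the cone where $\varphi$ is non-decreasing, $\hat\nu$ is additive and positively homogeneous. It thus extends from this cone to a linear functional $\Phi$ on $L$. If $Y\in L$ and $|s|$ is small, then $X+sY$ lies in the cone, and $q_s(Y)=\Phi(Y)$.

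An injective Borel function on a standard Borel space generates the σ-algebra (Kechris, 1995, Corollary 15.2). Hence every $Y\in B(\Sigma)$ is the $L^1(\mu)$ limit of a uniformly bounded sequence $Y_k\in L$. For any such sequence, (10) gives $\sup_{s\neq0}|q_s(Y)-q_s(Y_k)|\to0$. So $\lim_{s\to0}q_s(Y)$ exists and equals $\lim_k\Phi(Y_k)$. This limit is linear in $Y$, and by (10) it is given by a measure $m\ll\mu$.

By Lemma 2(iii), $m(X\ge t)=\nu(X\ge t)$ for almost every $t$. Both sides are left-continuous, so equality holds for all $t$. These sets form a generating π-system containing $\Omega$, which gives uniqueness. ■

### 6.4 Proof of Theorem 5

**Lemma 11** *Let $\nu\in bv(\Sigma)$, let $\mathcal C$ be a chain and let $\varepsilon>0$. There are a chain $\mathcal D\supseteq\mathcal C$ with slack at most $\varepsilon$, a set $R\in\Sigma_{\mathcal D}$, a partition $R=T_0\cup T_1$, and chains $\mathcal D_0,\mathcal D_1\supseteq\mathcal D$ whose algebras contain $T_0$ and $T_1$, such that*

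$$a_{\mathcal D}(R^c)\le\varepsilon,\qquad N_{\mathcal D_0}(T_0)\le\varepsilon,\qquad N_{\mathcal D_1}(T_1)\le\varepsilon.$$

**Proof.** Assume $\varepsilon\le1$, and put $\eta=\varepsilon/3$ and $\Lambda=(\|\nu\|+1)/\varepsilon$. For $\mathcal D\supseteq\mathcal C$ and $R\in\Sigma_{\mathcal D}$, let

$$F(\mathcal D,R)=N_{\mathcal D}(R)+\Lambda\,a_{\mathcal D}(R^c).$$

Fix a pair $(\mathcal D,R)$ at which $F$ is within $\eta$ of its infimum. Refining $\mathcal D$ does not increase $F$, so we may assume that the slack of $\mathcal D$ is at most $\eta$. The infimum is at most $F(\mathcal C,\Omega)\le\|\nu\|$. Hence $a_{\mathcal D}(R^c)\le\varepsilon$.

For each finite subalgebra $\mathcal A$ of $\Sigma$, choose $\mathcal D_{\mathcal A}\supseteq\mathcal D$ whose algebra contains $\mathcal A$. Extend $V_{\mathcal D_{\mathcal A}}$ by zero to the rest of $\Sigma$. These functions form a net in the compact space $[0,\|\nu\|]^\Sigma$. Let $\mu$ be a cluster point. It is a positive charge, since any two given sets eventually belong to $\mathcal A$.

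Lemma 3 gives $\mathcal D_0\supseteq\mathcal D$ and $T\in\Sigma_{\mathcal D_0}$ with $\mu(T)\le\eta$ and $a_{\mathcal D_0}(T^c)\le\eta/\Lambda$. Put $T_0=R\setminus T$ and $T_1=R\cap T$. Then

$$N_{\mathcal D_0}(T_1)\le N_{\mathcal D}(R)-N_{\mathcal D_0}(T_0),\qquad a_{\mathcal D_0}(T_1^c)\le a_{\mathcal D}(R^c)+\eta/\Lambda.$$

Therefore

$$F(\mathcal D,R)-\eta\le F(\mathcal D_0,T_1)\le F(\mathcal D,R)-N_{\mathcal D_0}(T_0)+\eta,$$

and $N_{\mathcal D_0}(T_0)\le2\eta$.

Finally, choose $\mathcal A$ containing $T_0$ and $T_1$ such that $\mathcal D_1=\mathcal D_{\mathcal A}$ satisfies $V_{\mathcal D_1}(T_1)\le\mu(T_1)+\eta\le2\eta$. The slack of $\mathcal D_1$ is at most $\eta$, so $N_{\mathcal D_1}(T_1)\le3\eta$. ■

**Proof of Theorem 5.** Let $O_\delta$ be the interior of the closed set $\{\kappa\ge\delta\}$. Up to a meager set, $\{\kappa>0\}$ is the union of the sets $O_{1/k}$. It suffices to show that the points of Gateaux differentiability are meager in each non-empty $O_\delta$.

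We use the Banach–Mazur game, in which two players alternately choose non-empty open sets $O_\delta\supseteq U_1\supseteq U_1'\supseteq U_2\supseteq\cdots$. A set is meager in $O_\delta$ if the second player can force $\bigcap_nU_n'$ to miss it (Kechris, 1995, Theorem 8.33). Put $\varepsilon_n=2^{-n}\delta/10$.

*Step 1: the chain chosen at move $n$.* Given $U_n$, take a simple function in it. Apply Lemma 11 to its chain, with $\varepsilon_n$, to obtain $\mathcal D^n$, $R^n$, $T^n_i$ and $\mathcal D^n_i$. Step 3 will ensure that the chains $\mathcal D^n$ increase with $n$.

By (a), there is a simple $X_n\in U_n$ with chain $\mathcal D^n$. Thus $a_{\mathcal D^n}(\Omega)=\kappa(X_n)\ge\delta$. It follows that $N_{\mathcal D^n}(R^n)\ge\delta-\varepsilon_n$, and so

$$V_{\mathcal D^n}(R^n)\ge\delta-2\varepsilon_n.\tag{11}$$

*Step 2: the coalition chosen at move $n$.* Let $H$ be the union of the cells of $\mathcal D^1$ with non-negative increment. Define

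$$w_n(S)=\nu_{\mathcal D^n}(S\cap H)-\nu_{\mathcal D^n}(S\setminus H),\qquad w_n^*(S)=w_n(\Omega)-w_n(S^c).$$

Each of these games is a sum of terms indexed by the cells $Q$ of $\mathcal D^n$. The term for $Q$ is a game that depends only on $S\cap Q$ and is bounded in absolute value by $N_{\mathcal D^n}(Q)$.

We have $w_n(\Omega)=V_{\mathcal D^1}(\Omega)$ and $\|w_n\|\le N_{\mathcal D^1}(\Omega)\le w_n(\Omega)+\varepsilon_1$. Along any chain, therefore, the negative increments of $w_n$ have total absolute value at most $\varepsilon_1/2$. In particular,

$$w_n(S)\ge w_n(E)-\varepsilon_1\quad\text{and}\quad w_n^*(S)\ge w_n^*(E)-\varepsilon_1\qquad\text{for }E\subseteq S.\tag{12}$$

Together with (11), the same bound on negative increments gives

$$w_n(T_0^n)+w_n^*(T_1^n)=w_n(R^n)\ge V_{\mathcal D^n}(R^n)-\varepsilon_1\ge\delta-3\varepsilon_1\ge4\delta/5.$$

Let $(u_n,E_n,\mathcal E^n)$ be one of the triples $(w_n,T_0^n,\mathcal D_0^n)$ and $(w_n^*,T_1^n,\mathcal D_1^n)$, chosen so that

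$$u_n(E_n)\ge2\delta/5,\qquad N_{\mathcal E^n}(E_n)\le\varepsilon_n.\tag{13}$$

*Step 3: the reply.* Choose $r_n\in(0,1/n)$ smaller than half the gap of $X_n$. By (a), there is a simple $Z_n\in U_n$ with chain $\mathcal E^n$ and $\|Z_n-X_n\|<r_n/(2n)$. The second player replies with an open ball $U_n'\subseteq U_n$ centered at $Z_n$. Its radius is smaller than both $r_n/(2n)$ and half the gap of $Z_n$. By (b), all later chains refine $\mathcal E^n$.

*Step 4: the strategy wins.* Suppose that $\hat\nu$ has a Gateaux derivative $m$ at some $X\in\bigcap_nU_n'$. Since $\|X-X_n\|\le r_n/n$, Eq. (4) yields

$$\left|\frac{\hat\nu(X+r_n1_S)-\hat\nu(X)}{r_n}-\nu_{\mathcal D^n}(S)\right|\le\frac{2\|\nu\|}{n}.$$

Hence $\nu_{\mathcal D^n}(S)\to m(S)$ for every $S$. So $w_n$ and $w_n^*$, and therefore $u_n$, converge setwise to the bounded charge $m'(S)=m(S\cap H)-m(S\setminus H)$.

The set $F_n=\bigcup_{j<n}E_j$ belongs to $\Sigma_{\mathcal D^n}$, and $N_{\mathcal D^n}(F_n)\le\delta/10$ by (13). The sets $E_n'=E_n\setminus F_n$ are disjoint. The cell decomposition in Step 2 gives $u_n(E_n')\ge u_n(E_n)-\delta/10\ge3\delta/10$.

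For an infinite $I\subseteq\mathbb N$, let $S_I=\bigcup_{n\in I}E_n'\in\Sigma$. By (12), $u_n(S_I)\ge\delta/4$ for all $n\in I$. Thus $m'(S_I)\ge\delta/4$. There are infinitely many disjoint infinite sets $I$, so this contradicts the boundedness of $m'$. ■

### 6.5 Proof of Theorem 6

(i) Let $m$ be a strict derivative at $X$. It is a marginal by Lemma 2(iii). Given $\varepsilon>0$, there is $r>0$ such that

$$|m(S)|\le\varepsilon+|\hat\nu(X+r1_S)-\hat\nu(X)|/r\quad\text{for all }S.$$

By $\mu$-continuity and bounded convergence, the last term tends to zero along every sequence with $\mu(S_k)\to0$. Hence $m$ is a measure and $m\ll\mu$.

For the converse, it suffices to show that a generic point of $O_\delta$ has no such marginal. By (a) and Lemma 2(i), the chain of any simple function in $O_\delta$ is $\delta$-rough. Apply (8) with $\varepsilon=1/k$, and then (a) and (b). We obtain a dense open subset of $O_\delta$ at each point of which every marginal $m$ satisfies $|m|(T)\ge3\delta/4$ for some $T$ with $\mu(T)\le1/k$. Intersecting over $k$ proves the claim.

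(ii) Suppose that some chain $\mathcal C$ is $\delta$-rough. Let $(S_n)_{n\ge1}$ separate points, and put $\varepsilon_n=2^{-n}\delta/10$. For finite binary words $\sigma$ we define chains $\mathcal C_\sigma$ and sets $M_\sigma\in\Sigma_{\mathcal C_\sigma}$, starting from $\mathcal C$ and $\Omega$ at the empty word.

If $\sigma$ has length $n-1$, refine $\mathcal C_\sigma$ so that its algebra contains $S_n$, and apply Lemma 11 to this refinement with $\varepsilon_n$. Put $\mathcal C_{\sigma i}=\mathcal D_i$ and $M_{\sigma i}=M_\sigma\cap T_{1-i}$. Then $M_{\sigma0}$ and $M_{\sigma1}$ are disjoint, and

$$a_{\mathcal C_{\sigma i}}(M_{\sigma i}^c)\le a_{\mathcal C_\sigma}(M_\sigma^c)+2\varepsilon_n.$$

So $a_{\mathcal C_\sigma}(M_\sigma^c)\le\delta/5$ for all $\sigma$. Roughness and the bound on the slack give

$$V_{\mathcal C_\sigma}(M_\sigma)\ge\delta/2\quad\text{for every non-empty word }\sigma.\tag{14}$$

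For $x\in\{0,1\}^{\mathbb N}$, the sets $M_x=\bigcap_nM_{x|n}$ are pairwise disjoint. Fix $A\in\Sigma$. If the $x_k$ are distinct, sequential continuity gives $\nu(A\setminus M_{x_k})\to\nu(A)$. Thus $\nu(A\setminus M_x)=\nu(A)$ for all but countably many $x$. We can therefore fix an $x$ for which this equality holds for every member $A$ of every $\mathcal C_\sigma$.

Enumerate the nested family $\bigcup_n\mathcal C_{x|n}$ as $A^1,A^2,\dots$, and set

$$X=\sum_j2^{-j}1_{A^j}-2\cdot1_{M_x}.$$

The family separates points, so $X$ is injective. Each set $A^j\setminus M_x$ equals $\{X\ge t\}$ for a non-degenerate interval of values $t$. A countably additive marginal $m$ at $X$ therefore satisfies $m(A^j\setminus M_x)=\nu(A^j)$ for all $j$. It follows that

$$V_{\mathcal C_{x|n}}(M_{x|n})\le|m|(M_{x|n}\setminus M_x)\to0,$$

contrary to (14). Lemma 2(ii) completes the proof. ■

### 6.6 Proof of Theorem 7

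A charge $m$ is in the core if and only if $\langle m,X\rangle\ge\hat\nu(X)$ for all $X$, or equivalently for all $X\in G$. By homogeneity, $\hat\nu(X)=\langle D\nu(X),X\rangle$ on $G$. This gives the formula for the core.

By density, observation (b) and Lemma 2(iii), for every chain $\mathcal C$ there is $X\in G$ such that $D\nu(X)$ agrees with $\nu$ on $\mathcal C$.

For simple $Y$, let $b(Y)$ be the supremum of $\sum_QY(Q)\Delta_{\mathcal C}(Q)$ over the chains on whose cells $Y$ is constant. By (9) and approximation, $\hat\nu(Z+sY)-\hat\nu(Z)\le s\,b(Y)$ for all $Z$ and all $s>0$. With the preceding paragraph, this shows that

$$\sup_{X\in G}\langle D\nu(X),Y\rangle=b(Y).$$

Simple functions are dense and the derivatives are bounded in norm. By separation, $W(\nu)$ is the set of charges $m$ with $\langle m,Y\rangle\le b(Y)$ for all simple $Y$. This set does not depend on $G$. If $m$ is in the core, then $\langle m,Y\rangle\le\hat\nu(0)-\hat\nu(-Y)\le b(Y)$, so $m\in W(\nu)$.

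If $\nu$ is supermodular, its derivatives are supergradients and lie in the core. Hence $W(\nu)=core(\nu)$. Conversely, assume this equality. Given $A$ and $B$, take a derivative $m$ that agrees with $\nu$ on $A\cap B$, $A$ and $A\cup B$. Then

$$\nu(B)\le m(B)=\nu(A\cup B)+\nu(A\cap B)-\nu(A).\qquad■$$

### 6.7 Proof of Theorem 8

Conditions (iii) and (iv) are equivalent by Lemma 2. Theorem 7 shows that (iii) implies (ii). All Gateaux derivatives lie in the core, so (ii) implies (i).

Assume (i), and suppose that $\mathcal C=\{A_i\}$ is $\delta$-rough. Some core element agrees with $\nu$ on $\mathcal C$. By (i), there is therefore a Gateaux derivative $m=D\nu(X)$ such that $g=m-\nu$ satisfies $\sum_ig(A_i)\le\delta/4$. The game $g$ is non-negative and submodular, and $g(\Omega)=0$.

*Step 1: exchanging two chains.* Let $\mathcal L=\{L_j\}$ be any chain on which $g$ vanishes. Put $Q_{ij}=(A_i\setminus A_{i-1})\cap(L_j\setminus L_{j-1})$. Ordering the non-empty sets $Q_{ij}$ lexicographically by $(i,j)$ gives a chain $\mathcal C'\supseteq\mathcal C$. Ordering them by $(j,i)$ gives a chain $\mathcal L'\supseteq\mathcal L$. Define

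$$Z_{ij}=(A_i\cap L_j)\setminus Q_{ij},\qquad h(S)=\sum_{i,j}\big[g(Z_{ij}\cup(S\cap Q_{ij}))-g(Z_{ij})\big].$$

The set $Z_{ij}$ precedes $Q_{ij}$ in both orders. By submodularity, $h-g_{\mathcal C'}$ and $h-g_{\mathcal L'}$ are monotone games, and so each has norm $h(\Omega)$. Moreover,

$$g(Z_{ij})=g(Z_{ij})+g(L_{j-1})\ge g(Z_{ij}\cap L_{j-1})=g(A_i\cap L_{j-1}).$$

Telescoping in $j$ gives $h(\Omega)\le\sum_ig(A_i)$. Hence

$$\|\nu_{\mathcal C'}-\nu_{\mathcal L'}\|=\|g_{\mathcal C'}-g_{\mathcal L'}\|\le\delta/2.$$

Given a positive charge $\mu$ and $\varepsilon>0$, apply (8) to $\mathcal C'$ to obtain $\mathcal D$ and $T$. Refine $\mathcal L'$ inside each $Q_{ij}$ exactly as $\mathcal D$ refines $\mathcal C'$, and call the result $\mathcal D'$. The increments of $\nu$ along $\mathcal D'$ are those of $\nu_{\mathcal L'}$ along $\mathcal D$. Thus $V_{\mathcal D'}(T)\ge\delta/4$. A core element $m'$ that agrees with $\nu$ on $\mathcal D'$ then satisfies

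$$m'=\nu\text{ on }\mathcal L,\qquad |m'|(T)\ge\delta/4,\qquad\text{where }\mu(T)\le\varepsilon.\tag{15}$$

*Step 2: the contradiction.* By Lemma 2(iii), $g(X\ge t)=0$ for almost every $t$. Rounding $X$ down to finite grids of such levels gives simple functions $X_n\to X$ whose chains $\mathcal L^n$ are admissible in Step 1.

Apply (15) recursively to $\mathcal L^n$, with $\mu=|m_1|+\dots+|m_{n-1}|$ and $\varepsilon=1/n$, to obtain $m_n$ and $T_n$. Since $\langle m_n,X_n\rangle=\hat\nu(X_n)$, every weak\* cluster point of $(m_n)$ is a supergradient at $X$. The only supergradient is $m$, so $m_n\to m$ setwise.

We now use the Vitali–Hahn–Saks theorem for charges (Andô, 1961). It states that if a setwise convergent sequence of bounded charges on a σ-algebra has each term absolutely continuous, in the ε–δ sense, with respect to a positive charge, then the sequence is uniformly so. Apply it to $\bar\mu=\sum_n2^{-n}|m_n|$. We have $\bar\mu(T_n)\to0$ but $|m_n|(T_n)\ge\delta/4$, a contradiction. ■

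### 6.8 Proof of Theorem 9

Write $s=s_X$, $\gamma=\gamma_X$ and $g(t)=\bar P(X\ge t)$. Since $X$ is injective and $\bar P$ is non-atomic, $g$ is uniformly continuous. The map $s$ carries $\bar P$ to Lebesgue measure on $[0,n]$, and $\{X\ge t\}=\{s\le g(t)\}$ up to a null set.

As $X$ generates $\Sigma$, so does $s$ up to null sets. Hence $dP/d\bar P=q\circ s$ almost everywhere, for a bounded Borel function $q:[0,n]\to\mathbb R^n$.

Let $h=f\circ\gamma$, which is Lipschitz, and let $m$ have $\bar P$-density $h'\circ s$. Then $m(s\le u)=h(u)$, so $m$ agrees with $\nu$ on all upper sets of $X$. Writing $B_t=\{X+Y\ge t\}$, we have

$$\hat\nu(X+Y)-\hat\nu(X)-\langle m,Y\rangle=\int_{\mathbb R}(\nu-m)(B_t)\,dt.\tag{16}$$

Let $\|Y\|\le r$ and $J_t=[g(t+r),g(t-r)]$. For an integrable scalar or vector function $\varphi$ on $[0,n]$, put

$$o_t(\varphi)=\int_{J_t}|\varphi(u)-\varphi_{J_t}|\,du,$$

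where $\varphi_{J_t}$ is the mean of $\varphi$ on $J_t$. If $J_t$ is a point, put $o_t(\varphi)=0$.

The number $u=\bar P(B_t)$ lies in $J_t$. The sets $B_t$ and $\{s\le u\}$ have the same $\bar P$-measure, and up to null sets they differ only inside $s^{-1}(J_t)$. Consequently $|P(B_t)-\gamma(u)|\le o_t(q)$ and $|m(B_t)-h(u)|\le o_t(h')$. Therefore

$$|(\nu-m)(B_t)|\le\mathrm{Lip}(f)\,o_t(q)+o_t(h').\tag{17}$$

It remains to show that $p_r(\varphi)=r^{-1}\int_{\mathbb R} o_t(\varphi)\,dt$ tends to zero with $r$, for every integrable $\varphi$. By Fubini's theorem,

$$\int_{\mathbb R}\int_{J_t}|\varphi|\,du\,dt=\int_{\mathbb R}\int_{\{t-r\le X<t+r\}}|\varphi\circ s|\,d\bar P\,dt=2r\|\varphi\|_1.$$

So the seminorms $p_r$ satisfy $p_r(\varphi)\le4\|\varphi\|_1$. If $\varphi$ is continuous, $p_r(\varphi)$ is at most $2n$ times the largest oscillation of $\varphi$ on an interval $J_t$. This tends to zero because $g$ is uniformly continuous. The general case follows by density.

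By (16) and (17), the remainder is $o(r)$ uniformly for $\|Y\|\le r$. Thus $m$ is the Fréchet derivative at $X$. ■
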